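# How Much Smoothing Does a Partially Observable Contextual Bandit Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EMKF-Bandit pipeline of Zeng, Bhatt, Koppel and Ganesh learns the dynamics of a latent context from Kalman-filtered estimates, and omits smoothing to save computation. We ask how many steps of smoothing such a pipeline needs. The answer is $\nu-1$, where $\nu$ is the observability index of the system. (i) With fewer steps and at most $\sqrt T$ model updates, every update rule suffers $\Omega(\sqrt T)$ regret from filtering alone. (ii) With $\nu-1$ steps the optimal rate is $\log T$. In both regimes we find the minimax rate as a function of the number of updates. (iii) Below the threshold, fixed-lag EM has a curve of wrong fixed points through the true model. From the threshold on, a regular model that reproduces its own statistics is correct.

## 1 Introduction

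A trader who sees only some of the factors driving a market must reconstruct the others before choosing a strategy. Zeng et al. [1] model this with a latent context $x_t\in\mathbb R^d$, an observation $y_t\in\mathbb R^k$ with $k<d$, and a reward $r_t$:
$$x_{t+1}=Dx_t+\epsilon_t,\qquad y_t=Ax_t+n_t,\qquad r_t=\langle x_t,\mu_{a_t}\rangle+\omega_t .$$
The arm $a_t$ comes from a finite set and $A=[I_k\ 0]$. The noises are independent and centered, with $\epsilon_t\sim\mathcal N(0,Q)$ and $n_t\sim\mathcal N(0,\Sigma)$. The matrix $\Sigma\succ0$ is known and $\theta=(D,Q)$ is unknown.

Their pipeline runs a Kalman filter for the current model and passes the estimate $\hat x_t$ to a bandit algorithm. After each window of rounds, an M-step refits the model from second moments of the estimates. Smoothing is left out because the cost of a full smoothing pass grows with $t$. The authors warn that filter and model errors may then reinforce each other, and their regret bound takes the accumulated filtering error as given.

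A smoother that looks a fixed number $\ell$ of steps ahead also has constant cost per round. *How large must $\ell$ be, and can a better M-step make up for too small an $\ell$?*

**Main Contributions:** Let $O_j$ stack $A,AD,\dots,AD^{j-1}$. The observability index $\nu(\theta)$ is the least $j$ for which $O_j$ has rank $d$. We prove a sharp transition at $\ell=\nu-1$, whose location depends on neither the mixing time nor the noise level.

Below the threshold, the optimal filter cannot detect certain changes of the system that make it suboptimal. The pipeline must run wrong filters on purpose, so learning to filter becomes an exploration problem. Our lower bound allows the M-step unlimited memory, precision and computation. Its main ingredient is a dimension-free bound on the Fisher information of quadratic statistics of a Gaussian vector.

**Most Relevant Works:** Fixed-lag online EM goes back to [2]. The lag is usually chosen to approximate the full smoother, for example of order $\log T$ in [3] or adaptively in [4]. We determine the lag that learning requires.

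For known $D$, Mehra [5] recovers the optimal gain from finitely many innovation autocovariances. Georgiou [6] describes the many spectra consistent with the state covariance of one fixed filter. In our problem $D$ is unknown, the order is fixed, and the filter changes adaptively.

That an optimal policy can be uninformative, forcing $\sqrt T$ regret, is known in adaptive control [7, 8], and we borrow that outline. There the policy changes the data. Here the data are exogenous, and the information is lost when they are summarized.

**Other Related Literature:** With raw observations, the Kalman predictor can be learned with polylogarithmic regret [9]. Estimating the state itself from outputs incurs linear regret [10], but our loss is invariant under changes of state coordinates. The exact E-step can be computed recursively with additional filters [11, 12]; those methods lie outside the fixed-lag class.

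Our upper bound uses the shift-invariance step of subspace identification [13] and a rank condition called informativity in [14]. The use of Gaussian integration by parts to represent a score follows [15]. The term "self-confirming" comes from [16].

## 2 Fixed-Lag EMKF-Bandit Framework

### 2.1 Known Transition Model

A *filter* is a pair $\phi=(F,K)$, where $F\in\mathbb R^{d\times d}$ is stable (spectral radius below one). It computes
$$\hat x_t=F\hat x_{t-1}+Ky_t .$$
The steady-state Kalman filter $\phi_\theta=(F_\theta,K_\theta)$ has $F_\theta=(I-K_\theta A)D$ and outputs $x_t^\star=\mathbb E[x_t\mid y_t,y_{t-1},\dots]$.

We charge a filter the stationary regret
$$\Delta_\theta(\phi)=\mathbb E_\theta\max_a\langle x_t^\star,\mu_a\rangle-\mathbb E_\theta\max_a\big\langle \mathbb E_\theta[x_t\mid\hat x_t],\mu_a\big\rangle .$$
This is what the best map from $\hat x_t$ to arms loses against the Kalman policy that knows the model.

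### 2.2 Unknown Transition Model

A lag-$\ell$ E-step computes the second moment of $(x_t,x_{t+1})$ given the observations up to time $t+1+\ell$. The result is an affine function of $z_tz_t^\top$, where
$$z_t=(\hat x_t,y_{t+1},\dots,y_{t+\ell+1}).$$
We therefore give the M-step the whole matrix $\sum_t z_tz_t^\top$. For $\ell=0$, it determines all the sums used in [1].

> **Algorithm 1: lag-$\ell$ pipeline with $m$ windows**
>
> Fix window lengths $L_1,\dots,L_m\ge0$ with sum $T$. For $\tau=1,\dots,m$:
> 1. **M-step.** Choose a filter $\phi_\tau$ and its initial state as any function, possibly randomized, of all earlier reports.
> 2. **Filtering.** Run $\phi_\tau$ for $L_\tau$ rounds, passing $\hat x_t$ to the bandit algorithm.
> 3. **Report.** Record $\sum_t z_tz_t^\top$ over all $z_t$ whose observations lie in the window. Also record $(\hat x_t,y_t)$ for the window's first and last $\ell+1$ rounds.

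As in [1], rewards are not used to fit the filter. We depart from [1] by holding the gain constant within a window. We write $\mathcal S_\ell(\phi;\theta)=\mathbb E_\theta[z_tz_t^\top]$ for the stationary moment matrix.

## 3 Regret Analysis

The *filtering regret* of a pipeline is
$$\mathcal R_\theta(T)=\mathbb E_\theta\sum_{\tau=1}^mL_\tau\,\Delta_\theta(\phi_\tau).$$
Let the rows of $U$ be an orthonormal basis of $\operatorname{span}\{\mu_a-\mu_1\}$. We call $\theta$ *regular* if it satisfies the following.

- **A1** $D$ is stable and $Q\succ0$. The context is stationary, with covariance $\Pi$.
- **A2** $(A,D)$ is observable and $\Xi:=\operatorname{Cov}(x_t^\star)\succ0$.
- **A3** $(U,F_\theta)$ is observable.

A2 says that $d$ is the true order of the observations. A3 says that every part of the filter eventually matters for comparing arms.

If two arms differ, almost every $\theta$ satisfying A1 is regular and has $\nu(\theta)=\lceil d/k\rceil$. Indeed, these are rank conditions on analytic functions over a connected set. They hold for a generic contraction $D$ and $Q=\varepsilon(I-DD^\top)$ with $\varepsilon$ small, where $\Pi=\varepsilon I$ and $F_\theta$ is close to $D$.

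Let $\Theta$ be a compact set of regular systems whose largest observability index $\nu$ is attained at an interior point $\theta_0$. A small closed ball around any regular system qualifies. Let $\mathcal R^*_\ell(T,m)$ be the infimum of $\sup_{\theta\in\Theta}\mathcal R_\theta(T)$ over lag-$\ell$ pipelines with $m$ windows.

**Theorem 1.** *For $2d+\lceil\log_2T\rceil\le m\le T$,*
$$\mathcal R^*_\ell(T,m)\asymp\begin{cases}\log T+\min\{\sqrt T,\;T/m\}, & \ell<\nu-1,\\[2pt] \log T, & \ell\ge\nu-1,\end{cases}$$
*with constants independent of $T$ and $m$.*

For $m\le\sqrt T$, raising the lag from $\nu-2$ to $\nu-1$ lowers the regret from $\sqrt T$ to $\log T$. No other increase changes its order. Below the threshold, logarithmic regret requires $\Omega(T/\log T)$ M-steps.

The theorem concerns the steady-state cost of the filters used, and does not include the cost of learning the $\mu_a$. The upper bounds use knowledge of $\Theta$ and $T$.

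The same threshold governs where EM can get stuck. Call a model $\hat\theta$ *self-confirming* if
$$\mathcal S_\ell(\phi_{\hat\theta};\theta)=\mathcal S_\ell(\phi_{\hat\theta};\hat\theta).$$
By *lag-$\ell$ EM* we mean the infinite-window iteration. It averages the E-step under the true law, regresses $x_{t+1}$ on $x_t$ using those moments, and returns the coefficient and the residual covariance.

**Theorem 2.** *Let $\theta$ be regular.*

*(a) If $\ell<\nu(\theta)-1$, a smooth curve of regular self-confirming models passes through $\theta$. All are fixed points of lag-$\ell$ EM, and all except $\theta$ have $\Delta_\theta(\phi_{\hat\theta})>0$.*

*(b) If $\ell\ge\nu(\theta)-1$, every regular self-confirming model gives the observations their true law and has $\Delta_\theta(\phi_{\hat\theta})=0$.*

*(c) If $\ell+1=\nu(\theta)=d/k$, every regular fixed point of lag-$\ell$ EM with observability index $d/k$ is self-confirming, so (b) applies to it.*

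For generic stable systems of the size simulated in [1], namely $d=20$ and $k=10$, the threshold is a single step of smoothing.

## 4 A Worked Example

Take $d=2$, $k=1$, $\Sigma=1$, and for $|s|\le0.45$ let
$$D_s=\begin{pmatrix}0&1\\ 1/2&s\end{pmatrix},\qquad Q_s=\begin{pmatrix}1/2&-3s/4\\ -3s/4&3/8-s^2/2\end{pmatrix}.$$
The Kalman filter for $s=0$ has $F=\frac12\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $K=(1/2,0)^\top$. Run on any of these systems, it produces
$$\mathcal S_0=\begin{pmatrix}2/3&0&0\\0&1/6&1/6\\0&1/6&13/6\end{pmatrix}.$$
A filter built for spectral radius $0.71$ thus sees nothing wrong when the true radius is $0.97$, at $s=0.45$. One step of smoothing reveals $\mathbb E[y_{t+2}y_{t+1}]=-s/6$.

---

# Supplementary Materials

## A Preliminaries

Positive constants $c,C$ may change from line to line and depend only on $\Theta,\theta_0,\Sigma,\ell$ and the arms. Throughout, $g\sim\mathcal N(0,I_N)$.

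**Lemma A.1** ([18], Proposition 1.3.1). *Let a vector field $\eta$ and a function $h$ of $g$ be square integrable together with their weak gradients. Put $\delta(\eta)=g^\top\eta-\operatorname{div}\eta$. Then $\mathbb E[h\,\delta(\eta)]=\mathbb E\langle\nabla h,\eta\rangle$ and $\mathbb E\,\delta(\eta)^2\le\mathbb E|\eta|^2+\mathbb E\|\nabla\eta\|_F^2$.*

**Lemma A.2** (van Trees [19]). *Let a smooth family indexed by a compact interval have Fisher information at most $I$. Let $\pi$ be a smooth prior density that vanishes at the endpoints and has Fisher information $I_\pi$. Every estimator has Bayes mean squared error at least $1/(I+I_\pi)$.*

**Lemma A.3** (Hanson–Wright [20]). *For every matrix $M$ and $s>0$,*
$$\mathbb P(|g^\top Mg-\operatorname{tr}M|>s)\le2\exp\big(-c\min\{s^2/\|M\|_F^2,\ s/\|M\|\}\big).$$

Under A1, $F_\theta$ is stable and $K_\theta$ has full column rank [17]. Both are analytic in $\theta$, by the implicit function theorem for the Riccati equation.

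Put $G=\Pi A^\top$ and $H_\theta(z)=A(I-zD)^{-1}G$. Let $\|\cdot\|_\infty$ be the supremum norm on the closed unit disc. The autocovariances are
$$\Gamma_j:=\mathbb E[y_{t+j}y_t^\top]=AD^jG+\Sigma\,\mathbf 1\{j=0\}.$$
For any filter, let $J=\mathbb E[x_t\hat x_t^\top]$, $X=\mathbb E[\hat x_t\hat x_t^\top]$ and $B_j=AD^jJ$. For $j\ge1$ we have $B_j=\mathbb E[y_{t+j}\hat x_t^\top]$. The filter recursion gives
$$J=DJF^\top+GK^\top,\tag{1}$$
$$X=FXF^\top+KB_1F^\top+FB_1^\top K^\top+K\Gamma_0K^\top,\tag{2}$$
$$B_0=B_1F^\top+(\Gamma_0-\Sigma)K^\top.\tag{3}$$
By stability, (1) and (2) have unique solutions. The blocks of $\mathcal S_\ell$ are $X$, $B_1,\dots,B_{\ell+1}$ and $\Gamma_0,\dots,\Gamma_\ell$. For $\phi=\phi_\theta$ we have $J=X=\Xi$.

## B Proof of Theorem 1

### B.1 Instantaneous Regret as a Distance

Let $\mathbf y_t=(y_t,y_{t-1},\dots)$ and $W_\phi=(K,FK,F^2K,\dots)$, so that $\hat x_t=W_\phi\mathbf y_t$ in steady state. Let $\mathcal V_\phi$ be the row space of $W_\phi$ among square-summable sequences, and $P_\phi$ its orthogonal projector. Define the pseudometric
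$$\rho(\phi,\phi')=\|P_\phi-P_{\phi'}\|\le1 .$$
In this notation we write $\theta$ for $\phi_\theta$.

The operator $\mathcal T_\theta=\operatorname{Cov}(\mathbf y_t)$ satisfies $cI\preceq\mathcal T_\theta\preceq CI$. By A2, $W_\theta$ has $d$ singular values in $[c,C]$. Since $\dim\mathcal V_\phi\le d=\dim\mathcal V_\theta$,
$$\rho(\phi,\theta)=\|P_\theta(I-P_\phi)\|\asymp\|W_\theta(I-P_\phi)\|\asymp\big(\mathbb E_\theta|x_t^\star-\mathbb E_\theta[x_t^\star\mid\hat x_t]|^2\big)^{1/2}.\tag{4}$$

**Proposition 1.** *For $\theta\in\Theta$ and every filter, $\Delta_\theta(\phi)\asymp\rho(\phi,\theta)^2$.*

*Proof.* Let $f(\xi)=\max_a\langle U(\mu_a-\mu_1),\xi\rangle\ge0$, and let $\psi(\Omega)$ be its mean under $\mathcal N(0,\Omega)$. Put $\Omega=U\Xi U^\top$ and $\Omega_e=\operatorname{Cov}(Ux_t^\star\mid\hat x_t)$. Then
$$\Delta_\theta(\phi)=\psi(\Omega)-\psi(\Omega-\Omega_e).$$

Since $f$ is convex, $\psi$ is monotone. On positive definite matrices, $\nabla\psi$ is half the integral of the Gaussian density against the distributional Hessian of $f$. This gradient is continuous. It is positive definite because $f$ is not affine along any line. Hence $cI\preceq\nabla\psi\preceq CI$ between $\Omega/2$ and $\Omega$, and
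$$\Delta_\theta(\phi)\ge\psi(\Omega)-\psi(\Omega-\Omega_e/2)\ge c\operatorname{tr}\Omega_e .$$
If $\Omega_e\preceq\Omega/2$, the gradient bound also gives $\Delta_\theta(\phi)\le C\operatorname{tr}\Omega_e$. Otherwise $\operatorname{tr}\Omega_e\ge c$, and the same bound follows from $\Delta_\theta(\phi)\le\psi(\Omega)$.

Next, $\operatorname{tr}\Omega_e\asymp\|UW_\theta(I-P_\phi)\|_F^2$. Deleting the first block of a sequence is a contraction that maps $\mathcal V_\phi$ into itself, so it cannot increase the distance to $\mathcal V_\phi$. It maps $UF_\theta^jW_\theta$ to $UF_\theta^{j+1}W_\theta$. Thus, for all $j$,
$$\|UF_\theta^jW_\theta(I-P_\phi)\|_F\le\|UW_\theta(I-P_\phi)\|_F .$$
By A3, $\|UW_\theta(I-P_\phi)\|_F\asymp\|W_\theta(I-P_\phi)\|$. Now apply (4). ∎

**Proposition 2.** *Let $\theta,\theta'\in\Theta$.*

*(a) If $\rho(\phi,\theta)\le c$, there is an invertible $S$ with $\|SFS^{-1}-F_\theta\|+\|SK-K_\theta\|\le C\rho(\phi,\theta)$.*

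*(b) $\rho(\theta,\theta')\le C\|H_\theta-H_{\theta'}\|_\infty$.*

*Proof.* (a) The matrix $W=W_\theta P_\phi$ is within $C\rho(\phi,\theta)$ of $W_\theta$, so it has rank $d$. Its rows lie in $\mathcal V_\phi$, so $W=SW_\phi$ with $S$ invertible. Let $W^{\leftarrow}$ be $W$ without its first block. Then $SK$ is that first block, and $SFS^{-1}=W^{\leftarrow}W^\top(WW^\top)^{-1}$. Both expressions are Lipschitz near $W_\theta$.

(b) The normal equations give $W_\theta=(G,DG,\dots)\mathcal T_\theta^{-1}$. Hence
$$Y_\theta:=O_dW_\theta=(AD^{i+j}G)_{0\le i<d,\ j\ge0}\;\mathcal T_\theta^{-1}.$$
Both factors are bounded and Lipschitz in $H_\theta$, since the spectral density of $y$ is $\Sigma+H_\theta+H_\theta^*-H_\theta(0)$. The matrix $Y_\theta$ has row space $\mathcal V_\theta$, and its $d$-th singular value is at least $c$. Therefore
$$c\rho(\theta,\theta')\le\|Y_\theta(I-P_{\theta'})\|\le\|Y_\theta-Y_{\theta'}\|.\qquad∎$$

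### B.2 An Invisible Perturbation

Let $\theta$ be regular with $\ell<\nu(\theta)-1$. Choose $w\ne0$ with $O_{\ell+1}w=0$. Choose $(p,q)\in\mathbb R^d\times\mathbb R^k$, not both zero, with $F_\theta p+K_\theta q=0$. Since $K_\theta$ is injective, $p\neq0$. Define $\theta_u=(D_u,Q_u)$ by
$$D_u=D+u\,wp^\top\Xi^{-1},\quad \Pi_u=\Pi+u\,(wq^\top A+A^\top qw^\top),\quad Q_u=\Pi_u-D_u\Pi_uD_u^\top.\tag{5}$$

**Proposition 3.** *Whenever $\theta_u$ is regular, $\mathcal S_\ell(\phi_\theta;\theta_u)=\mathcal S_\ell(\phi_\theta;\theta)$, and $\rho(\theta,\theta_u)>0$ if $u\ne0$. Moreover, $\rho(\theta_u,\theta_v)\asymp|u-v|$ on some interval $[-u_0,u_0]$.*

*Proof.* Run $(F,K)=\phi_\theta$ on the system $\theta_u$. Since $Aw=0$ and $AA^\top=I$, we have $G_u=G+uwq^\top$. Thus
$$D_u\Xi F^\top+G_uK^\top=\Xi+u\,w(Fp+Kq)^\top=\Xi ,$$
and (1) gives $J=\Xi$ for every $u$.

Because $AD^jw=0$ for $j\le\ell$, induction gives $AD_u^j=AD^j$ for $j\le\ell+1$. So $B_1,\dots,B_{\ell+1}$ and $\Gamma_0,\dots,\Gamma_\ell$ do not depend on $u$. By (2), neither does $X=\Xi$. This proves the first claim.

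Let $x_t^\star$ be the Kalman estimate for $\theta_u$. Since $J=X$, we have $\mathbb E[x_t^\star\mid\hat x_t]=\hat x_t$. Since $F+KAD=D$,
$$\mathbb E[(x_t^\star-\hat x_t)\hat x_{t-1}^\top]=(D_u-D)\Xi=u\,wp^\top .$$
Cauchy–Schwarz and (4) give $\rho(\theta,\theta_u)>0$ for $u\ne0$, and $\rho(\theta,\theta_u)\ge c|u|$ for small $u$. The smooth curve $u\mapsto P_{\theta_u}$ therefore has nonzero derivative at $0$, so it is bi-Lipschitz nearby. ∎

### B.3 Information in Quadratic Statistics

Proposition 3 controls only the mean of a report. The next result controls its whole distribution.

**Proposition 4.** *Let $M_0,M_1,\dots,M_r$ be symmetric $N\times N$ matrices and $\mathcal L\subset\mathbb R^N$ a subspace. Suppose that $r$, $\dim\mathcal L$ and all $\|M_i\|$ are at most $\kappa$, and that*
$$\Big\|\sum_{i=1}^ra_iM_i\Big\|_F^2\ge N|a|^2/\kappa\qquad\text{for all }a\in\mathbb R^r .$$
*Let $\mathcal H$ be generated by $g^\top M_1g,\dots,g^\top M_rg$ and the projection of $g$ onto $\mathcal L$. Then*
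$$\mathbb E\big(\mathbb E[g^\top M_0g-\operatorname{tr}M_0\mid\mathcal H]\big)^2\le C_\kappa\Big(1+\frac1N\sum_{i=1}^r\big(\operatorname{tr}M_0M_i\big)^2\Big).$$

*Proof.* Here constants depend only on $\kappa$. The left side is at most $2\kappa^2N$, so we may assume that $N$ is large. Let $R$ project onto $\mathcal L^\perp$, and put
$$V=V(g)=[RM_1g,\dots,RM_rg],\qquad s=\sigma_{\min}(V)/\sqrt N .$$

*Step 1: $s$ is rarely small.* For a unit vector $a$, the matrix $R\sum a_iM_i$ has norm at most $C$ and squared Frobenius norm at least $N/(2\kappa)$. It therefore has at least $cN$ singular values above $c$. The chi-square lower tail gives
$$\mathbb P(|Va|\le2\varepsilon\sqrt N)\le(C\varepsilon)^{cN}.$$
Outside an event of probability $C\varepsilon^{20}$, we have $|g|\le\sqrt N/\varepsilon$. Then $a\mapsto|Va|/\sqrt N$ is $C/\varepsilon$-Lipschitz. Take a net of the unit sphere with mesh $\varepsilon^2/C$ and at most $(C/\varepsilon)^{2r}$ points. For $cN\ge2r+20$, a union bound yields
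$$\mathbb P(s\le\varepsilon)\le C\varepsilon^{20},\qquad\text{hence}\qquad\mathbb E\,s^{-8}\le C.\tag{6}$$

*Step 2: a short vector field.* Let $V^+=(V^\top V)^{-1}V^\top$ and
$$\eta=(I-R)M_0g+VV^+M_0g .$$
This is the orthogonal projection of $M_0g$ onto $\mathcal L+\operatorname{span}\{M_1g,\dots,M_rg\}$. The first term is linear in $g$, with a matrix of bounded Frobenius norm.

Put $\beta=V^\top M_0g$. The second term has length at most $|\beta|/(s\sqrt N)$. Its derivative in direction $e$ is
$$VV^+M_0e+(I-VV^+)V(e)V^+M_0g+V^{+\top}V(e)^\top(I-VV^+)M_0g .$$
As linear maps of $e$, these three terms have Frobenius norms at most
$$C,\qquad \frac{C|\beta|}{s^2\sqrt N},\qquad \frac{C|g|}{s\sqrt N}.$$
Also $\beta_i=g^\top M_iRM_0g$, so $\|\beta_i\|_{L^4}\le|\operatorname{tr}M_0M_i|+C\sqrt N$. By Cauchy–Schwarz and (6), $\mathbb E|\eta|^2+\mathbb E\|\nabla\eta\|_F^2$ obeys the bound in the statement.

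To see that this derivative is a weak gradient across $\{s=0\}$, multiply $\eta$ by $\chi(s/\varepsilon)$. Here $\chi$ is smooth, vanishes on $[0,1]$ and equals one on $[2,\infty)$. Since $s$ is Lipschitz in $g$, the extra gradient is at most $C|g|\varepsilon^{-1}\mathbf 1\{s\le2\varepsilon\}$. This tends to zero in $L^2$ by (6).

*Step 3: integration by parts.* Let $h$ be a smooth compactly supported function of the generators of $\mathcal H$. Its gradient in $g$ lies in $\mathcal L+\operatorname{span}\{M_1g,\dots,M_rg\}$. Lemma A.1 gives
$$\mathbb E[h\,(g^\top M_0g-\operatorname{tr}M_0)]=\mathbb E\langle\nabla h,M_0g\rangle=\mathbb E\langle\nabla h,\eta\rangle=\mathbb E[h\,\delta(\eta)].$$
So the conditional expectation in the statement equals $\mathbb E[\delta(\eta)\mid\mathcal H]$. Jensen's inequality, Lemma A.1 and Step 2 finish the proof. ∎

### B.4 Information in the Reports

Let $\ell<\nu-1$, and let $\theta_v$ be the curve (5) through $\theta_0$. Shrink $u_0$ so that the curve stays in $\Theta$.

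**Proposition 5.** *For $|v|\le u_0$ and any event $\mathcal E$ determined by the reports and the pipeline's random seed,*
$$\Big|\frac{d}{dv}\mathbb P_v(\mathcal E)\Big|^2\le C\Big(m+\mathbb E_v\sum_\tau L_\tau\,\rho(\phi_\tau,\theta_0)^2\Big).$$

*Proof.* The derivative equals $\mathbb E_v[Z\mathbf 1_{\mathcal E}]$, where $Z$ is the score of all contexts and observations. Write $Z=Z_0+\sum_\tau Z_\tau$, where $Z_0$ is the score of $x_0$. The term $Z_\tau$ is the sum over window $\tau$ of
$$\epsilon^\top Q_v^{-1}\dot D_vx_{t-1}+\tfrac12\epsilon^\top Q_v^{-1}\dot Q_vQ_v^{-1}\epsilon-\tfrac12\operatorname{tr}(Q_v^{-1}\dot Q_v),\qquad \epsilon=x_t-D_vx_{t-1}.$$

*Step 1: reduction to one window.* Fix $v$, and let $g_\tau$ collect the standardized process and observation noises of window $\tau$. Let $\mathcal G_0$ be generated by $x_0$ and the seed. We form $\mathcal G_\tau$ by adjoining to $\mathcal G_{\tau-1}$ a function of $g_\tau$, chosen below using only $\mathcal G_{\tau-1}$. It will determine the report and the last context of the window.

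Later noises are independent of $(\mathcal G_\tau,Z_\tau)$, so $\mathbb E[Z_\tau\mid\mathcal G_m]=\mathbb E[Z_\tau\mid\mathcal G_\tau]$. These are martingale differences, and $\mathcal E\in\mathcal G_m$. Hence
$$\Big|\frac{d}{dv}\mathbb P_v(\mathcal E)\Big|^2\le \mathbb EZ_0^2+\sum_\tau\mathbb E\big(\mathbb E[Z_\tau\mid\mathcal G_\tau]\big)^2 .$$
Condition on $\mathcal G_{\tau-1}$, relabel the window as $1,\dots,L$, and write $g=g_\tau$ and $\rho=\rho(\phi_\tau,\theta_0)$. The context $x_0$ preceding the window has bounded unconditional second moment. So it suffices to bound the conditional contribution of the window by $C(1+|x_0|^2+L\rho^2)$.

Here $N=(d+k)L$. By stability,
$$Z_\tau=g^\top M_0g-\operatorname{tr}M_0+b^\top g,\qquad\|M_0\|\le C,\quad|b|\le C|x_0| .$$
Its second moment is at most $C(L+|x_0|^2)$. This suffices if $L<2(\ell+d+1)$ or if $\rho$ exceeds a small constant. In those cases we adjoin all of $g$.

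Otherwise, change filter coordinates as in Proposition 2(a), which transforms the report by a known invertible map. Now $(F,K)$ is within $C\rho$ of $\phi_{\theta_0}$. It lies in a fixed compact ball of stable, controllable pairs.

*Step 2: what the report contains.* Let $y_t^\circ$ and $\hat x_t^\circ$ be the observations and estimates that $g$ generates from $x_0=\hat x_0=0$. Let $g^\top M_ig$, $1\le i\le r$, list the entries of
$$\sum_{t=1}^{L-j}y^\circ_{t+j}y_t^{\circ\top}\quad(0\le j\le\ell),\qquad\sum_{t=1}^{L-\ell-1}y^\circ_{t+\ell+1}\hat x_t^{\circ\top},\tag{7}$$
keeping only the upper triangle when $j=0$. Each corresponding entry for the actual $y_t,\hat x_t$ differs from these by an affine function of $g$.

The actual sums, together with the values $(\hat x_t,y_t)$ within $\ell+2$ rounds of either end, determine the report. Indeed, up to end terms,
$$\sum_t y_{t+j}\hat x_t^\top=\Big(\sum_t y_{t+j+1}\hat x_t^\top\Big)F^\top+\Big(\sum_t y_{t+j}y_t^\top\Big)K^\top ,$$
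which supplies $j=\ell,\dots,1$. The sample version of (2) then supplies $\sum_t\hat x_t\hat x_t^\top$.

Let $\mathcal L$ be spanned by the coefficient vectors of the affine corrections, the end values and $x_L$. Its dimension is bounded. We adjoin (7) and the projection of $g$ onto $\mathcal L$.

*Step 3: applying Proposition 4.* Combine the sums (7) linearly, with coefficient matrices $a=(\Lambda_0,\dots,\Lambda_{\ell+1})$, where $\Lambda_0$ is upper triangular. The result is a symmetric block Toeplitz form in $y^\circ$. Its successive block diagonals are one half of
$$\Lambda_0+\Lambda_0^\top,\ \ \Lambda_1,\ \dots,\ \Lambda_\ell,\ \ \Lambda_{\ell+1}K,\ \ \Lambda_{\ell+1}FK,\ \dots$$
By stability, its norm is at most $C|a|$. By controllability, its squared Frobenius norm is at least $cL|a|^2$. Since $cI\preceq\operatorname{Cov}(y^\circ)\preceq CI$, the same bounds hold for $\sum a_iM_i$.

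The variable $g^\top M_0g-\operatorname{tr}M_0$ is the score of the system started at zero. So $2\operatorname{tr}M_0M_i$ is the $v$-derivative of the mean of the $i$-th statistic in (7). Transients and their derivatives decay geometrically. This derivative is therefore $L$ times an entry of $\partial_v\mathcal S_\ell(\phi;\theta_v)$, plus $O(1)$.

That matrix is smooth in $(\phi,v)$ and vanishes at $\phi=\phi_{\theta_0}$ by Proposition 3. Thus $|\operatorname{tr}M_0M_i|\le C(1+L\rho)$. Proposition 4 bounds the quadratic part of the contribution by $C(1+L\rho^2)$, and the linear part adds at most $C|x_0|^2$. ∎

### B.5 Regret Lower Bound

Fix a pipeline and let $\bar R=\sup_{\theta\in\Theta}\mathcal R_\theta(T)$.

*The polynomial term.* Suppose $\ell<\nu-1$. Propositions 1 and 3 and the triangle inequality give
$$\mathbb E_v\sum_\tau L_\tau\rho(\phi_\tau,\theta_0)^2\le C(\bar R+Tv^2).$$
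Take $u=c_1(m+\bar R+\sqrt T)^{-1/2}$ with $c_1\le\min\{1,u_0\}$, so that $Tu^2\le\sqrt T$. Integrating Proposition 5 over $[0,u]$ gives
$$|\mathbb P_u(\mathcal E)-\mathbb P_0(\mathcal E)|\le Cc_1\le\tfrac12$$
when $c_1$ is small.

Let $\gamma=\rho(\theta_0,\theta_u)\ge cu$, and take
$$\mathcal E=\Big\{\sum_\tau L_\tau\rho(\phi_\tau,\theta_0)^2\ge T\gamma^2/4\Big\}.$$
Every filter satisfies $\rho(\phi,\theta_0)^2+\rho(\phi,\theta_u)^2\ge\gamma^2/2$. So on $\mathcal E^c$, the corresponding sum for $\theta_u$ is at least $T\gamma^2/4$. Since $\mathbb P_0(\mathcal E)+\mathbb P_u(\mathcal E^c)\ge1/2$, Proposition 1 gives
$$\bar R\ge\frac{cT}{m+\bar R+\sqrt T}.$$
Hence $\bar R\ge c\min\{\sqrt T,T/m\}$.

*The logarithmic term.* Now let $\ell$ be arbitrary. Since $k<d$, we have $\nu\ge2$, so the curve (5) for lag zero exists. Let $\phi$ be the filter used at round $t$, and let $\hat u_t$ minimize $\rho(\phi,\theta_v)$ over $|v|\le u_0$. By Proposition 3, $|\hat u_t-u|\le C\rho(\phi,\theta_u)$ for every $|u|\le u_0$.

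The data before round $t$ have Fisher information at most $Ct$. Lemma A.2, with a fixed prior, and Proposition 1 give $\bar R\ge\sum_{t\le T}c/t\ge c\log T$.

### B.6 Regret Upper Bound

Run a filter from a fixed compact set for $L\ge2\ell+2$ rounds, starting from state zero. Let $\hat{\mathcal S}$ be the reported matrix divided by $L-\ell$.

Given the past and the preceding context $x_0$, each entry of $\hat{\mathcal S}-\mathcal S_\ell(\phi;\theta)$ is a centered quadratic form with Frobenius norm $O(L^{-1/2})$, plus a remainder of $L^2$ norm $O((1+|x_0|^2)/L)$. Thus, even for an adaptively chosen filter,
$$\mathbb E\|\hat{\mathcal S}-\mathcal S_\ell(\phi;\theta)\|^2\le C/L.\tag{8}$$
For a deterministic filter, include $x_0$ in the Gaussian vector. Lemma A.3 then shows that the error exceeds $\varepsilon\le1$ with probability at most $Ce^{-c\varepsilon^2L}$.

*Probing.* Fix distinct $f_1,\dots,f_{2d}\in(0,1)$, and run each filter $(f_iI,A^\top)$ for $L$ rounds. By (1), this filter has $B_0A^\top=H_\theta(f_i)$. By (3), that value can be estimated from the report at any lag. Let $\bar\theta\in\Theta$ minimize the largest discrepancy from the $2d$ estimates.

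The difference $H_\theta-H_{\bar\theta}$ is a matrix polynomial of degree below $2d$ divided by $\det(I-zD)\det(I-z\bar D)$. The modulus of this denominator lies in $[c,C]$ on the disc. Lagrange interpolation gives
$$\|H_\theta-H_{\bar\theta}\|_\infty\le C\max_i\|H_\theta(f_i)-H_{\bar\theta}(f_i)\| .$$
By Proposition 2(b),
$$\mathbb E\,\rho(\bar\theta,\theta)^2\le C/L,\qquad\mathbb P(\rho(\bar\theta,\theta)>\varepsilon)\le Ce^{-c\varepsilon^2L}.\tag{9}$$

*Any lag.* Probe with $L\asymp\sqrt T$ and then keep $\phi_{\bar\theta}$. By Proposition 1 and (9), the regret is $O(\sqrt T)$.

Alternatively, begin with $m-1$ windows of length one. Their reports contain the observations, so the M-step can simulate the probing filters on all data so far. Use the resulting $\phi_{\bar\theta}$ at each round, and keep the last one for the final window. The regret is
$$O\Big(\sum_{t\le m}\frac1t+\frac Tm\Big)=O(\log T+T/m).$$
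The better of these two pipelines attains the first rate in Theorem 1.

*Lag $\ell\ge\nu-1$.* We first show that $\mathcal S_\ell$ identifies the system stably. Let $\phi$ be the Kalman filter of a model in $\Theta$, and suppose $\rho(\phi,\theta)\le2\varepsilon_1$ for a small constant $\varepsilon_1$.

Here $J=W_\theta\mathcal T_\theta W_\phi^\top$. For a row vector $h\in\mathcal V_\theta$,
$$h\,\mathcal T_\theta(hP_\phi)^\top\ge(c-C\varepsilon_1)|h|^2 .$$
The singular values of $W_\theta$ and $W_\phi$ lie in $[c,C]$, so $\|J^{-1}\|\le C$.

Let $\mathbf B=O_{\ell+1}J$ stack $B_0,\dots,B_\ell$, and let $\mathbf B'$ stack $B_1,\dots,B_{\ell+1}$. Since $\ell+1\ge\nu$, we have $\sigma_{\min}(\mathbf B)\ge c$. Put $\tilde D=J^{-1}DJ$ and $\tilde G=J^{-1}G$. The identity $\mathbf B'=\mathbf B\tilde D$ and (1) give
$$\tilde D=\mathbf B^+\mathbf B',\qquad\tilde G=(I-\tilde DF^\top)K(K^\top K)^{-1},\qquad H_\theta(z)=B_0(I-z\tilde D)^{-1}\tilde G .$$
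All inverses here are uniformly bounded on the disc, and the $B_j$ are affine in $\mathcal S_\ell$. So if $\theta'\in\Theta$ also satisfies $\rho(\phi,\theta')\le2\varepsilon_1$, Proposition 2(b) gives
$$\rho(\theta,\theta')\le C\,\|\mathcal S_\ell(\phi;\theta)-\mathcal S_\ell(\phi;\theta')\|.\tag{10}$$

The pipeline first probes with $L=\lceil C_1\log T\rceil$. For large $C_1$, (9) shows that
$$\Theta'=\{\theta'\in\Theta:\rho(\theta',\bar\theta)\le\varepsilon_1\}$$
contains $\theta$ with probability at least $1-C/T$.

Set $\hat\theta_1=\bar\theta$. For $\tau=1,2,\dots$ until the horizon is reached, run $\phi_{\hat\theta_\tau}$ for $2^\tau(\ell+1)$ rounds and choose
$$\hat\theta_{\tau+1}\in\arg\min_{\theta'\in\Theta'}\|\mathcal S_\ell(\phi_{\hat\theta_\tau};\theta')-\hat{\mathcal S}\| .$$
By (8) and (10),
$$\mathbb E\big[\rho(\hat\theta_{\tau+1},\theta)^2\,\mathbf 1\{\theta\in\Theta'\}\big]\le C2^{-\tau}.$$
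Each of these at most $\lceil\log_2T\rceil$ windows therefore costs $O(1)$. Probing costs $O(\log T)$, and the event $\theta\notin\Theta'$ costs $O(1)$. The total is $O(\log T)$, which completes the proof of Theorem 1. ∎

## C Proof of Theorem 2

Hats mark quantities of the model $\hat\theta$. Propositions 1 and 2 hold on any compact set of regular systems, so they apply here.

**(a)** Fix $w,p,q$ for $\theta$ as in Section B.2. For $\hat\theta$ near $\theta$, let $(\hat p,\hat q)$ be the projection of $(p,q)$ onto the kernel of $[F_{\hat\theta}\ K_{\hat\theta}]$. This matrix has rank $d$ by A2, so the projection is smooth and nonzero.

Apply (5) with base point $\hat\theta$ and vectors $w,\hat p,\hat q$. At $u=0$, the resulting map $\hat\theta\mapsto(\hat\theta)_u$ is the identity. The implicit function theorem gives a smooth curve $\hat\theta(u)$ with $(\hat\theta(u))_u=\theta$.

The columns of $\hat D-D$ are multiples of $w$, so $A\hat D^j=AD^j$ for $j\le\ell+1$. Hence $\hat O_{\ell+1}w=0$, and Proposition 3 applies with base point $\hat\theta(u)$. It shows that $\hat\theta(u)$ is self-confirming and that $\rho(\hat\theta(u),\theta)>0$ for $u\neq0$. By Proposition 1, its regret is positive.

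The averaged E-step depends on the true law only through $\mathcal S_\ell$. At a self-confirming model it therefore equals its value under $\hat\theta$. By the tower property, this is the model's own second moment of $(x_t,x_{t+1})$. So the M-step returns $\hat\theta$.

**(b)** Let $(F,K)=\phi_{\hat\theta}$ and $S=J\hat\Xi^{-1}$. Self-confirmation and (3) give $AD^jS=A\hat D^j$ for $0\le j\le\ell+1$. Hence
$$O_{\ell+1}DS=\hat O_{\ell+1}\hat D=O_{\ell+1}S\hat D .$$
Since $O_{\ell+1}$ is injective, $DS=S\hat D$.

Multiply $\hat\Xi=\hat D\hat\Xi F^\top+\hat GK^\top$ on the left by $S$ and compare with (1). This gives $(G-S\hat G)K^\top=0$, so $G=S\hat G$. Since $AS=A$, we obtain $AD^jG=A\hat D^j\hat G$ for every $j\ge0$. The two Gaussian observation processes thus have the same law. Propositions 2(b) and 1 give zero regret.

**(c)** Write $\hat O=\hat O_{\ell+1}$, which is square and invertible. Let
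$$e=(y_{t+1},\dots,y_{t+\ell+1})-\hat O\hat D\hat x_t .$$
Under $\hat\theta$, this vector is independent of $\hat x_t$ and has some covariance $\Omega\succ0$. Put $\xi=\hat O^\top\Omega^{-1}e$, $\hat P=\hat\Pi-\hat\Xi$ and $\epsilon=x_{t+1}-\hat Dx_t$.

The E-step means of $\epsilon$ and $x_t$ are $\hat Q\xi$ and $\hat x_t+\hat P\hat D^\top\xi$, and the posterior covariances are constant. Let $Y=\mathbb E_\theta[\xi\xi^\top]-\mathbb E_{\hat\theta}[\xi\xi^\top]$. The averaged moments of $\epsilon\epsilon^\top$ and $\epsilon x_t^\top$ are then
$$\hat Q+\hat QY\hat Q\qquad\text{and}\qquad\hat Q\big(\mathbb E_\theta[\xi\hat x_t^\top]+Y\hat D\hat P\big).$$
At a fixed point they equal $\hat Q$ and $0$. Since $\hat Q$ and $\hat O$ are invertible, $\mathbb E_\theta[ee^\top]=\Omega$ and $\mathbb E_\theta[e\hat x_t^\top]=0$.

Finally, $\hat x_{t+1}=\hat D\hat x_t+K_{\hat\theta}e_1$, where $e_1$ is the first block of $e$. So $\operatorname{Cov}(\hat x_t)$ solves the same Lyapunov equation under $\theta$ and under $\hat\theta$. The pair $(\hat x_t,e)$, and hence $z_t$, has the same covariance under both laws. ∎
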